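# The price of online sparsification: optimal dictionary size when atoms can be removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online kernel machines retain a dictionary of past samples and forget the others. Suppose that all samples lie within $\epsilon$ of an unknown $k$-dimensional subspace of the feature space, and that each must remain within $\delta\ge2\epsilon$ of the span of the dictionary. Offline, $O(k)$ atoms suffice. We determine how many are needed online, when atoms can be removed but never recovered. For $\epsilon\ge e^{-k}$, with the error on each sample measured in mean square, the answer is
$$\Theta\Big(k+k\,\frac{\epsilon^2}{\delta^2}\log\frac1\epsilon\Big).$$
With $O(k)$ atoms, the optimal error is therefore of order $\epsilon\sqrt{\log(1/\epsilon)}$, whereas criteria without removal lose a power of $\epsilon$. The lower bound holds for the Gaussian kernel, against any randomized criterion with unlimited computation. Two efficient criteria attain it up to an additive $O(k\log(\delta/\epsilon))$. One stores no samples other than its atoms. The other bounds the error on all past samples with certainty.

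**Keywords.** Online learning, kernel methods, sparsification criteria, approximate linear dependency, Kolmogorov width, streaming lower bounds.

## I. Introduction

A kernel machine trained on a stream cannot keep one parameter per sample. It retains a few samples, called atoms, and relies on their span to represent the rest. The reference rule for choosing them is the approximation criterion [2], [3], which accepts a sample when it is far from the current span. Cheaper rules compare samples pairwise [4]. Fixed-budget methods also remove atoms that have become redundant [5].

Honeine [1] studied sparsification criteria through two properties. The atoms should be *sufficient* to approximate every discarded sample, and each atom should be *necessary*, that is, far from the span of the others. Sufficiency then controls the error on derived features, such as the mean and the principal axes. That analysis treats removal as harmless, and it does not ask how small a sufficient dictionary can be. Yet removing an atom affects every forgotten sample that relied on it.

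Several lines of work bear on this question.

- The size produced by the approximation criterion is studied for independent samples in [6]. Greedy and maximal-volume dictionaries are compared with Kolmogorov widths in [7], [8], with access to all samples.
- For streams of length $n$ and condition number $\chi$, the coresets of [9] keep $O(k\log^2(n\chi))$ samples and lose a factor $O(\sqrt k\log(n\chi))$. They serve a stronger purpose than spanning the data.
- Resampling methods [10], [11], [12] remove atoms and approximate the covariance, with logarithmic oversampling.
- Lower bounds involving the logarithm of a condition number are known for algorithms that never remove a sample [13], [14], and for monotone ellipsoid algorithms [15].

To our knowledge, none of these results determines what removal can achieve.

This paper gives matching bounds over all online criteria, independent of the length of the stream. Table I summarizes them. The lower bound also shows that sufficiency and necessity cannot be maintained online at comparable thresholds.

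| Criterion | Error guarantee | Number of atoms | Result |
|---|---|---|---|
| Offline selection | sure | $O(k)$ | Prop. 1 |
| Best without removal | sure or mean square | $\Theta(kL/\log\rho)$ | Prop. 2 |
| Halving | mean square | $O(k\log\rho+kL/\rho^2)$ | Thm. 2 |
| Guarded halving | sure | $O(k\log\rho+kL/\rho^2)$ | Thm. 3 |
| Determinantal | mean square | $O(k+kL/\rho^2)$ | Thm. 4 |
| Any online criterion, $L\le k$ | sure or mean square | $\Omega(k+kL/\rho^2)$ | Thm. 5 |

*Table I. Overview, with $L=\log(1/\epsilon)$ and $\rho=\delta/\epsilon$. The first two rows are baselines obtained by known methods.*

Section II sets up the problem and states the main theorem. Section III defines three criteria with removal, and Section IV analyzes them. Section V proves the lower bound, and Section VI discusses what remains open.

## II. Dictionaries for online learning

### A. Streams and criteria

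Let $\kappa$ be a positive definite kernel with $\kappa(x,x)\le1$, and let $\mathbb H$ be its reproducing kernel Hilbert space. A stream is a finite sequence $x_1,x_2,\dots$ of any length. We identify $x_t$ with $\phi_t=\kappa(x_t,\cdot)$ and use matrix notation in the span of the stream. The letters $c$ and $C$ denote positive absolute constants.

For $k\ge1$, a **$(k,\epsilon)$-stream** is one whose samples all lie within $\epsilon$ of some subspace of $\mathbb H$ of dimension at most $k$. This subspace is unknown to the criterion. Throughout,
$$2\epsilon\le\delta\le\tfrac12,\qquad \rho=\delta/\epsilon,\qquad L=\log(1/\epsilon).$$

An **online criterion** produces dictionaries $\mathcal D_0=\emptyset$ and
$$\mathcal D_t\subseteq\mathcal D_{t-1}\cup\{t\},$$
where $\mathcal D_t$ depends only on $x_1,\dots,x_t$ and on random choices. The stream is fixed before these choices are made. The **order** of the criterion on a stream is $\max_t\mathbb E|\mathcal D_t|$.

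Let $e_{i,t}$ be the distance from $\phi_i$ to the span of the atoms of $\mathcal D_t$. The criterion is **surely $\delta$-sufficient** if $e_{i,t}\le\delta$ for all $i\le t$. It is **$\delta$-sufficient in mean square** if $\mathbb E\,e_{i,t}^2\le\delta^2$ for all $i\le t$.

Both conditions apply to each sample separately. By Minkowski's inequality, either gives a root-mean-square error of at most $\delta\sum_i|a_i|$ on any feature $\sum_ia_i\phi_i$.

### B. Offline selection and the approximation criterion

The first baseline uses the maximal-volume principle; see [8] for sharp results in this direction.

**Proposition 1 (Offline selection).** *Every $(k,\epsilon)$-stream contains a dictionary of at most $k/(1-1/\rho)$ atoms whose span is within $\delta$ of every sample. Each of these atoms is at distance at least $\delta$ from the span of the others.*

*Proof.* Let $K_{\mathcal D}$ be the Gram matrix of $\mathcal D$, and choose $\mathcal D$ to maximize $\det(K_{\mathcal D})/\delta^{2|\mathcal D|}$. Adding a sample multiplies a Gram determinant by its squared distance to the previous span. Optimality under one addition and under one removal gives the two distance properties. Lemma A.2 of the Appendix bounds the size. ∎

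The approximation criterion accepts $\phi_t$ when its distance to the current span is at least $\delta$, and never removes an atom. It is surely $\delta$-sufficient. The next result combines a determinant argument, as in [7], with a geometrically growing stream, as in [13], [14].

**Proposition 2 (Criteria without removal).** *The approximation criterion keeps at most $2kL/\log\rho$ atoms on a $(k,\epsilon)$-stream. For the linear kernel, any criterion without removal that is $\delta$-sufficient in mean square has order at least $ckL/\log\rho$ on some $(k,\epsilon)$-stream.*

*Proof.* Suppose that $m>k$ atoms are accepted. The eigenvalues of their Gram matrix sum to at most $m$, and those beyond the $k$ largest sum to at most $m\epsilon^2$. The arithmetic-geometric mean inequality gives
$$\delta^{2m}\le\det K_{\mathcal D}\le\Big(\frac mk\Big)^k\Big(\frac{m\epsilon^2}{m-k}\Big)^{m-k}\le2^m\epsilon^{2(m-k)}.$$
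Hence $\rho^m\le(\rho^2/2)^m\le\epsilon^{-2k}$. If $m\le k$, the bound follows from $L\ge\log\rho$.

For the converse, take orthonormal vectors $v_a,z_{r,a}$ with $a\le k$. Present the samples $\epsilon(4\rho)^rv_a+\epsilon z_{r,a}$ for $r=1,2,\dots$, as long as $\epsilon(4\rho)^r\le1/2$. The vector $v_a-\sum_{q<r}(4\rho)^qz_{q,a}$ is orthogonal to all predecessors of sample $(r,a)$, and its norm is at most $2(4\rho)^{r-1}$.

Each sample is thus at distance at least $2\delta$ from the span of its predecessors, and must be accepted with probability at least $3/4$. If this stream is empty, use $v_1,\dots,v_k$ instead. ∎

### C. The issue studied in this paper

We ask how much of the gap between these baselines is closed by removal.

**Theorem 1 (Optimal order of online sparsification).** *Let $L\le k$. In the worst case over kernels and $(k,\epsilon)$-streams, the least order of an online criterion that is $\delta$-sufficient in mean square is*
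$$\Theta\big(k+kL/\rho^2\big).$$
*The same holds for sure sufficiency if $\rho^2\log\rho\le L$, or if $\rho^2\ge L^{1+\alpha}$ for a fixed $\alpha\in(0,1]$. In the remaining range it holds up to a factor $O(\log(2+L))$.*

Equivalently, with $m\ge Ck$ atoms the optimal root-mean-square error is of order
$$\epsilon\sqrt{1+(k/m)\log(1/\epsilon)}.$$
Without removal, the loss over $\epsilon$ is exponential in $(k/m)\log(1/\epsilon)$.

## III. Online sparsification criteria with removal

For $\rho<64$, the approximation criterion already meets every upper bound in Table I. In this section and the next we assume $\rho\ge64$, and set $\lambda=\delta^2/4$.

### A. Halving criterion

Fix $\alpha\in(0,1]$. Let $J\ge1$ be the largest integer with $2^{(1+\alpha/2)J}\le\rho^2/1024$. For $0\le j<J$, define
$$\eta_j=\frac{\alpha+2^{-(J-j)/4}}{32},\qquad g_0=2,\qquad g_{j+1}=2(1+8\eta_j)\,g_j .$$
Then $\eta_j\le1/16$. Using $\sum_{a\ge1}2^{-a/4}<5.3$, the identity $\epsilon^2/\lambda=4/\rho^2$ and the definition of $J$, we get
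$$g_j\le8\cdot2^{(1+\alpha/2)j},\qquad \frac{g_j\epsilon^2}{\lambda}\le\frac{2^{-(J-j)}}{32},\qquad 2^{-J}\le C\rho^{\alpha-2}.\tag{1}$$

Each atom $i$ has a level $j(i)\le J$ and the weight $g_{j(i)}$. Put
$$W=\sum_{i\in\mathcal D}g_{j(i)}\phi_i\phi_i^\top,\qquad R=W+\lambda I.$$
At instant $t$, the criterion performs two steps.

1. *Acceptance.* If $\phi_t^\top R^{-1}\phi_t>1$, insert $\phi_t$ at level $0$.
2. *Removal.* While some atom $i$ of level $j<J$ satisfies $g_j\phi_i^\top R^{-1}\phi_i\le\eta_j$, toss a fair coin for the oldest such atom. Either remove it or promote it to level $j+1$, and update $R$.

This is a form of resampling by leverage scores [10], [11]. The difference is that a survivor's weight is slightly more than doubled. The surplus keeps the error from drifting upward.

Only kernel values involving the atoms are needed. Let $G$ be the diagonal matrix of weights, $B=(K_{\mathcal D}+\lambda G^{-1})^{-1}$, and $\boldsymbol\kappa_t=(\kappa(x_i,x_t))_{i\in\mathcal D}$. The acceptance test reads
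$$\kappa(x_t,x_t)-\boldsymbol\kappa_t^\top B\boldsymbol\kappa_t>\lambda,$$
which is a regularized approximation criterion. The removal score of atom $i$ is $1-\lambda B_{ii}/g_{j(i)}$. Each sample and each toss costs $O(|\mathcal D|^2)$ operations.

### B. Guarded halving criterion

Let $\Sigma_t$ be the sum of $\phi_i\phi_i^\top$ over all samples accepted up to instant $t$, including those removed since. This criterion keeps a deterministic summary $Q_t\succeq0$, with $Q_0=0$. The summary changes only at acceptances and satisfies
$$Q_t-Q_{t-1}\preceq\Sigma_t-\Sigma_{t-1},\qquad Q_t\succeq\Sigma_t-\lambda I.\tag{2}$$
One may take $Q_t=\Sigma_t$. A smaller choice is given in Section IV-B.

The sample $\phi_t$ is inserted at level $0$ when
$$\phi_t^\top(Q_{t-1}+2\lambda I)^{-1}\phi_t>1.\tag{3}$$
Tests of this kind appear in [9], [14]. The removal step is unchanged, except that now
$$R=W-Q_t+\lambda I.$$
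The subtracted term plays the role of the lower barrier of [16].

### C. Determinantal criterion

Accept samples by (3) with $Q_t=\Sigma_t$. Let $\pi_t$ be the law on subsets of the accepted samples with $\pi_t(\mathcal D)\propto\det(K_{\mathcal D}/\lambda)$. It is a determinantal process whose marginal kernel $M_t$ has entries $\phi_i^\top(\Sigma_t+\lambda I)^{-1}\phi_j$.

We use the following domination theorem [17], [18]. If $0\preceq M\preceq M'\preceq I$, the determinantal processes with kernels $M$ and $M'$ can be coupled so that the first is contained in the second.

Since $\Sigma_t\succeq\Sigma_{t-1}$, the restriction of $M_t$ to the earlier samples is at most $M_{t-1}$. Hence $\pi_t$ and $\pi_{t-1}$ have a coupling with $\mathcal D_t\setminus\{t\}\subseteq\mathcal D_{t-1}$. The criterion draws $\mathcal D_t$ from this coupling, conditionally on $\mathcal D_{t-1}$. It is online, and $\mathcal D_t$ has law $\pi_t$. It consults all accepted samples, and we do not claim that it is efficient.

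## IV. Approximation error and order of these criteria

Let $N$ be the number of samples accepted so far, and $w$ the total weight of the atoms. In both halving criteria, an insertion adds $1$ to $\sum_{i\in\mathcal D}2^{j(i)}$, and a toss preserves this sum in expectation. Since $g_j2^{-j}$ is increasing in $j$, (1) yields
$$\mathbb E\,\#\{i:j(i)=J\}\le2^{-J}\,\mathbb EN,\qquad \frac{\epsilon^2}{\lambda}\,\mathbb Ew\le\frac{2^{-J}}{32}\,\mathbb EN.\tag{4}$$

The next lemma describes one toss.

**Lemma 1.** *Let $A\succ0$ and $\tau=g\,\phi^\top A^{-1}\phi\le\eta\le1/16$. Put $\gamma=1+16\eta$. Let $A'$ equal $A-g\phi\phi^\top$ or $A+\gamma g\phi\phi^\top$, with equal probabilities. Then $A'\succ0$, $\mathbb E\log\det A'\ge\log\det A$, and for every $v$,*
$$\mathbb E\,(v^\top A'^{-1}v)^2\le(v^\top A^{-1}v)^2.$$

*Proof.* Positivity follows from $g\phi\phi^\top\preceq\tau A$. The determinant is multiplied by $1-\tau$ or by $1+\gamma\tau$. The product of these two factors is at least $1$, because $\gamma-1\ge\gamma\tau$.

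For $v\ne0$, let $z=v^\top A^{-1}v$ and $b=g(\phi^\top A^{-1}v)^2/z$. The Cauchy–Schwarz inequality gives $b\le\tau$. By the Sherman–Morrison formula, $z$ is multiplied by $1+x$ or by $1-y$, where
$$x=\frac b{1-\tau},\qquad y=\frac{\gamma b}{1+\gamma\tau}.$$
Since $\gamma\le2$, we have $x^2+y^2\le8b^2\le8\eta b$, and
$$y-x=\frac{b\,(\gamma-1-2\gamma\tau)}{(1-\tau)(1+\gamma\tau)}\ge10\eta b.$$
Therefore $(1+x)^2+(1-y)^2\le2$. ∎

### A. Halving criterion

**Theorem 2 (Error and order of the halving criterion).** *The halving criterion is $\delta$-sufficient in mean square on every stream. On a $(k,\epsilon)$-stream,*
$$\mathbb E\max_t|\mathcal D_t|\le Ck\big(1/\alpha+L\rho^{\alpha-2}\big).$$
*For $\alpha=1/\log\rho$, this is $O(k\log\rho+kL/\rho^2)$.*

*Proof.* Fix a sample $i$ and follow $z=\phi_i^\top R^{-1}\phi_i$. After the acceptance step of instant $i$, we have $z\le1$, whether or not the sample was inserted. Later insertions can only decrease $z$, and by Lemma 1 tosses do not increase $\mathbb Ez^2$. Moreover, $\lambda R^{-1}$ dominates the projection onto the orthogonal complement of the atoms. Thus $\mathbb Ee_{i,t}^2\le\lambda\,\mathbb Ez\le\lambda\le\delta^2$.

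Each insertion multiplies $\det R$ by more than $3$, and tosses do not decrease $\mathbb E\log\det R$. At the end of the stream, Lemma A.1(a) and (4) give
$$\mathbb EN\,\log3\le\mathbb E\log\det(I+W/\lambda)\le2kL+\mathbb EN/16.$$
Hence $\mathbb EN\le2kL$. Atoms of level $J$ are never removed, so their number is largest at the end. By (1) and (4), its expectation is at most $CkL\rho^{\alpha-2}$.

When a removal step stops, every atom of level $j<J$ satisfies
$$g_j\phi_i^\top R^{-1}\phi_i>\eta_j\ge\frac{\alpha}{32}+\frac{g_j\epsilon^2}{\lambda},$$
by (1). Lemma A.1(b) shows that there are at most $32k/\alpha$ such atoms. ∎

### B. Guarded halving criterion

**Lemma 2.** *Under the test (3), $\phi_i\phi_i^\top\preceq\Sigma_t+2\lambda I$ for all $i\le t$. On a $(k,\epsilon)$-stream, $N\le4kL$. At instant $t$, this count needs (2) only at earlier instants.*

*Proof.* The first claim is clear for accepted samples. A rejected sample satisfies $\phi_i\phi_i^\top\preceq Q_{i-1}+2\lambda I$, and $Q_{i-1}\preceq\Sigma_t$ by (2).

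Since $Q_{i-1}+2\lambda I\succeq\Sigma_{i-1}+\lambda I$, each acceptance at least doubles $\det(I+\Sigma/\lambda)$. Lemma A.1(a) gives $N\log2\le2kL+8N/\rho^2$, which implies the count. ∎

When feature vectors are explicit, $Q_t$ can be the Frequent Directions sketch [19] of the accepted samples. With $\ell>k$ stored vectors, this sketch satisfies the first part of (2). Moreover, $\|\Sigma_t-Q_t\|$ is at most the sum of the eigenvalues of $\Sigma_t$ beyond the $k$ largest, divided by $\ell-k$. That sum is at most $N\epsilon^2$.

For $\ell=k+\lceil16kL/\rho^2\rceil$, the second part of (2) follows by induction from Lemma 2. The summary is then of the same size as the optimal dictionary.

**Theorem 3 (Error and order of the guarded criterion).** *The guarded halving criterion is surely $\delta$-sufficient. On a $(k,\epsilon)$-stream, its order is at most*

*(a) $Ck(\log\rho+L/\rho^2)$, for $\alpha=1/\log\rho$;*

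*(b) $(C/\alpha)\,k\,(1+L\rho^{\alpha-2})$, for any $\alpha\in(0,1]$.*

*Proof. Error.* Initially $R=\lambda I$. By (2), an insertion increases $R$ by at least $\phi_t\phi_t^\top$. By Lemma 1, tosses preserve positivity. So $R\succ0$ at all times.

A unit vector $f$ orthogonal to the atoms therefore satisfies $f^\top Q_tf<\lambda$, and hence $f^\top\Sigma_tf\le2\lambda$. Lemma 2 gives $(f^\top\phi_i)^2\le4\lambda=\delta^2$ for all $i\le t$.

*A moment bound.* Fix an instant $n$, and let $R_n$ be the value of $R$ at its end. The test (3) is deterministic, so $\Sigma_n$, $Q_n$ and $N$ are not random. Following an idea of [13], we add the future samples to $R$. After the acceptance step of instant $t\le n$, and until the next one, define
$$\widehat R=W+2(\Sigma_n-\Sigma_t)-Q_n+\lambda I.$$
This matrix has four properties:

- initially, $\widehat R\succeq\Sigma_n+\lambda I$;
- insertions leave it unchanged;
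- $\widehat R\succeq R$ at all times, by (2);
- at the end, $\widehat R=R_n$.

By the third property, an atom eligible for a toss with respect to $R$ also satisfies the hypothesis of Lemma 1 with $A=\widehat R$.

Draw in advance one coin for each accepted sample and each level. Let $E_{i,j}$ be the event, of probability $2^{-j}$, that the first $j$ coins of sample $i$ show promotion. Conditionally on $E_{i,j}$, each toss is either fair given the past or a certain promotion. A promotion can only decrease $\widehat R^{-1}$. Applying Lemma 1 to the fair tosses gives
$$\mathbb E\big[(\phi_i^\top R_n^{-1}\phi_i)^2\,\big|\,E_{i,j}\big]\le\tau_i^2,\qquad \tau_i=\phi_i^\top(\Sigma_n+\lambda I)^{-1}\phi_i.\tag{5}$$
By Lemma A.1(b) and (1),
$$\tau_i\le2^{-J}+s_i,\qquad\text{where } s_i\ge0,\quad\sum_is_i\le k.\tag{6}$$

*Part (a).* Here $2^{\alpha J/2}\le\rho^\alpha=e$, so $g_j\le C2^j$. Using the two terms of $\eta_j$ separately,
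$$\frac{g_j\tau_i}{\eta_j}\le C\big(2^{-3(J-j)/4}+2^js_i/\alpha\big).$$
If sample $i$ has level $j<J$ in $\mathcal D_n$, then $E_{i,j}$ holds and $g_j\phi_i^\top R_n^{-1}\phi_i>\eta_j$. Markov's inequality and (5) give
$$\begin{aligned}
\Pr(i\in\mathcal D_n)&\le2^{-J}+\sum_{j<J}2^{-j}\min\Big\{1,\Big(\frac{g_j\tau_i}{\eta_j}\Big)^2\Big\}\\
&\le2^{-J}+C\,2^{-J}\sum_{j<J}2^{-(J-j)/2}+C\sum_{j\ge0}\min\big\{2^{-j},\,2^j(s_i/\alpha)^2\big\}\\
&\le C\big(2^{-J}+s_i/\alpha\big).
\end{aligned}$$
The last step uses $\sum_{j\ge0}\min\{2^{-j},2^jy^2\}\le4y$. Summing over the $N\le4kL$ accepted samples proves (a).

*Part (b).* Each atom of level below $J$ contributes more than $\alpha/32$ to
$$\operatorname{tr}(WR_n^{-1})=\operatorname{tr}\big((W-Q_n)R_n^{-1}\big)+\operatorname{tr}(Q_nR_n^{-1}).$$
The first term is the sum of $\mu/(\mu+\lambda)$ over the eigenvalues $\mu>-\lambda$ of $W-Q_n$. This function is increasing and $W-Q_n\preceq W$. By Lemma A.1(b), the term is at most $k+w\epsilon^2/\lambda$.

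Since $Q_n\preceq\Sigma_n$, the second term is at most $\sum_i\phi_i^\top R_n^{-1}\phi_i$. By (5) with $j=0$ and by (6), its expectation is at most $k+N2^{-J}$.

Together with (4), this gives $\mathbb E|\mathcal D_n|\le(C/\alpha)(k+N2^{-J})$. Lemma 2 and (1) complete the proof. ∎

In particular, take $Q_t=\Sigma_t$ and $\rho=64\,(\log(e/\delta))^{(1+\alpha)/2}$. The criterion then depends only on $\delta$ and $\alpha$. It is surely $\delta$-sufficient on every stream. Its order is $O(k/\alpha)$, for the least $k$ such that the stream is a $(k,\delta/\rho)$-stream.

### C. Determinantal criterion

**Theorem 4 (Error and order of the determinantal criterion).** *The determinantal criterion is $\delta$-sufficient in mean square. On a $(k,\epsilon)$-stream, its order is at most $k+16kL/\rho^2$.*

*Proof.* We use a known identity for determinantal sampling; see [20]. The normalizing constant of $\pi_t$ is $\det(I+\Sigma_t/\lambda)$. The product $\det(K_{\mathcal D})\,e_{i,t}^2$ is the Gram determinant of $\mathcal D$ with an extra copy of $\phi_i$. Summing over $\mathcal D$,
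$$\mathbb Ee_{i,t}^2=\lambda\left(\frac{\det\big(I+(\Sigma_t+\phi_i\phi_i^\top)/\lambda\big)}{\det(I+\Sigma_t/\lambda)}-1\right)=\lambda\,\phi_i^\top(\Sigma_t+\lambda I)^{-1}\phi_i.$$
By Lemma 2, this is at most $2\lambda\le\delta^2$. Finally, Lemma A.1(b) gives $\mathbb E|\mathcal D_t|=\operatorname{tr}M_t\le k+4N/\rho^2$, and $N\le4kL$. ∎

## V. Limits of any online criterion

### A. A lower bound on the order

The hard stream comes in rounds. Each round hides one marked sample among many nearly orthogonal ones, a device used for composable coresets in [21]. The mark is revealed only through later samples, when the marked sample has almost certainly been dropped. It must then be rebuilt from many weakly correlated atoms.

We arrange that each round costs one extra dimension and a factor $2$ in scale, while different rounds require essentially different atoms.

**Theorem 5 (Lower bound for any criterion).** *Let $\kappa(x,y)=\exp(-\|x-y\|^2/2)$ on $\mathbb R^d$, with $d\ge Ck^4$. An online criterion that is $\delta$-sufficient in mean square on all $(k,\epsilon)$-streams has, on one of them, order at least*
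$$c\,k\Big(1+\frac{\min(L,k)}{\rho^2}\Big).$$

*Proof.* Let $m$ be the worst-case order.

First take $k$ samples so far apart that each is at distance at least $0.9$ from the span of the others. Since $\delta\le1/2$, each must belong to the last dictionary with probability at least $2/3$. Thus $m\ge2k/3$.

We may therefore assume $\min(L,k)\ge C_0\rho^2$ for a large constant $C_0$. Choose a prime $p$ with $k/8\le p^2\le k/2$, and put
$$T=\lfloor\min(L,k)/400\rfloor\le p^2/50.$$
We may also assume $m\le p^4$, since otherwise the claim holds.

*The stream.* We use the construction of [22]. To each polynomial of degree at most $7$ over $\mathbb F_p$, associate the normalized indicator of its graph. This gives $p^8$ unit vectors in $\mathbb R^{p^2}$, with pairwise inner products in $[0,7/p]$.

Choose disjoint groups $U_1,\dots,U_T$ of $p^6$ such vectors. Independently and uniformly, mark one vector $u_r^*$ in each $U_r$.

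Let $b_1,\dots,b_T$ be the standard basis of $\mathbb R^T$. Give each $u$ its own unit vector $z_u$ in a third space, with all the $z_u$ mutually orthogonal. Put $\sigma_r=2^{r+1}\delta$. Round $r$ presents, in a fixed order, the samples
$$x_u=\Big(\sigma_ru,\ \ \sigma_r\sum_{q<r}\langle u,u_q^*\rangle\,b_q,\ \ \frac\epsilon2z_u\Big),\qquad u\in U_r.$$

*Its width.* Since $49T/p^2\le1$, $\rho^2\le L$ and $L$ is large,
$$\|x_u\|^2\le2\sigma_T^2+\epsilon^2/4\le8L\epsilon^{1.99}+\epsilon^2/4\le\epsilon.$$
The functions $e^{-\|y\|^2/2}$ and $y_ae^{-\|y\|^2/2}$, for $a\le d$, are orthonormal in $\mathbb H$. Keep the first, together with those whose index $a$ lies in the first two blocks. They span a space of dimension $1+p^2+T\le k$. The squared distance from $\kappa(x_u,\cdot)$ to this space is
$$1-e^{-\|x_u\|^2}\big(1+\|x_u\|^2-\epsilon^2/4\big)\le\|x_u\|^4/2+\epsilon^2/4\le\epsilon^2.$$
So every choice of marks gives a $(k,\epsilon)$-stream.

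*The marked samples are lost.* The first $r$ rounds do not depend on $u_r^*$. Hence the marked sample of round $r$ is an atom at the end of that round with probability at most $m/p^6$. If it is absent then, it can never return.

Let $\mathcal D$ be the final dictionary, and let $e_r$ be its error on the marked sample of round $r$. The probability that $\mathcal D$ contains a marked sample is at most $Tm/p^6\le1/50$. Sufficiency gives $\mathbb E\sum_re_r^2\le T\delta^2$. By Markov's inequality, with probability at least $1/2-1/50$,
$$\mathcal D\text{ contains no marked sample}\quad\text{and}\quad\sum_re_r^2\le2T\delta^2.\tag{7}$$

*Rebuilding them takes many atoms.* Assume (7), and let $f_r=(u_r^*,-b_r,0)$. For $u\in U_q$,
$$\langle f_r,x_u\rangle=\begin{cases}\sigma_q\langle u,u_r^*\rangle,&q\le r,\\ 0,&q>r.\end{cases}\tag{8}$$
Define
$$F_r=f_r-\frac2\epsilon\sum_{u\in\mathcal D}\langle f_r,x_u\rangle\,(0,0,z_u),\qquad h_r(y)=e^{-\|y\|^2/2}\langle F_r,y\rangle.$$
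The function $h_r$ has norm $\|F_r\|$ in $\mathbb H$ and vanishes at every atom. Its value at the marked sample of round $r$ is at least $e^{-\epsilon/2}\sigma_r$. By the reproducing property, $e_r\ge e^{-\epsilon/2}\sigma_r/\|F_r\|$. With (8), this gives
$$\frac1{e_r^2}\le\frac32\left(\frac2{\sigma_r^2}+\frac4{\epsilon^2}\cdot\frac{49}{p^2}\sum_{q\le r}4^{q-r}\,|\mathcal D\cap U_q|\right).$$
Sum over $r$. The coefficients $4^{q-r}$ attached to one atom add up to at most $4/3$, so
$$\sum_r\frac1{e_r^2}\le\frac1{4\delta^2}+\frac{392\,|\mathcal D|}{p^2\epsilon^2}.$$
By (7) and the Cauchy–Schwarz inequality, the left side is at least $T/(2\delta^2)$. Therefore
$$|\mathcal D|\ge\frac{p^2T}{1568\,\rho^2}$$
on the event (7). Taking expectations gives $m\ge ck\min(L,k)/\rho^2$. ∎

The proof places no restriction on computation or auxiliary memory. It uses only that a dropped sample cannot become an atom again.

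*Proof of Theorem 1.* The lower bound is Theorem 5. For $\rho<64$, the upper bounds follow from Proposition 2. Otherwise, Theorem 4 settles the mean-square case.

For sure sufficiency, use Theorem 3(a) when $\rho^2\log\rho\le L$. Use Theorem 3(b) when $\rho^2\ge L^{1+\alpha}$, since then $\rho^{2-\alpha}\ge L$. In the remaining range $\rho\le L$, so Theorem 3(a) loses at most a factor $O(\log(2+L))$. ∎

### B. Sufficient and necessary atoms

Proposition 1 gives an offline dictionary that is sufficient and necessary at one threshold. This is the duality emphasized in [1]. The approximation criterion separates each atom only from its predecessors, and no removal process can restore the full property.

**Corollary 1 (Gap between the two thresholds).** *Let $0<\delta'\le\delta$. Suppose that an online criterion is $\delta$-sufficient in mean square for the Gaussian kernel on every stream, in every dimension. Suppose also that it keeps each atom at distance at least $\delta'$ from the span of the others. Then*
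$$\delta/\delta'\ge c\sqrt{\log(1/\delta)}.$$

*Proof.* Take $\epsilon=\delta'/2$ and $k\ge L$. By Lemma A.2, the criterion keeps at most $2k$ atoms on any $(k,\epsilon)$-stream. Theorem 5 then forces $\rho^2\ge cL$, where $\rho=2\delta/\delta'$ and $L\ge\log(1/\delta)$. ∎

## VI. Final remarks

The value of removal depends on the accuracy required. For an error within a constant factor of $\epsilon$, every online criterion needs $\Omega(k\log(1/\epsilon))$ atoms in the range of Theorem 1, so the approximation criterion is optimal. If the error may be $\rho$ times larger than $\epsilon$, removal saves a factor $\rho^2$, until $O(k)$ atoms remain. Without removal, the saving is only $\log\rho$.

These are worst-case statements, driven by data with a noise floor. If the same $k$ dimensions already give accuracy $\delta^2$, Proposition 2 shows that the approximation criterion keeps at most $4k$ atoms. Some relation between $L$ and $k$ is also needed in Theorem 1: for $k=1$, keeping the sample of largest norm gives error at most $2\epsilon$, however small $\epsilon$ is.

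Three questions remain open here. The first is the optimal order when $L\gg k$. The second is whether the factor $\log L$ near $\rho^2=L$ can be removed for sure sufficiency, or for efficient criteria. The third is whether Theorem 3 can be matched using only kernel values between the atoms and the current sample.

## Appendix

We collect two facts about samples of a $(k,\epsilon)$-stream.

**Lemma A.1.** *Let $W=\sum_iw_i\phi_i\phi_i^\top$, with $w_i\ge0$ and $w=\sum_iw_i$. Let $\lambda>0$ and $\tau_i=w_i\phi_i^\top(W+\lambda I)^{-1}\phi_i$. Then*

*(a) $\log\det(I+W/\lambda)\le2kL+2w\epsilon^2/\lambda$;*

*(b) $\sum_i\tau_i\le k+w\epsilon^2/\lambda$, and moreover $\sum_i(\tau_i-w_i\epsilon^2/\lambda)_+\le k$.*

*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $W$. Their sum is at most $w$. The trace of $W$ on the orthogonal complement of the approximating subspace is at most $w\epsilon^2$. By Ky Fan's principle, $\sum_{j>k}\mu_j\le w\epsilon^2$.

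For (a), use $\log(1+y)\le2L+\epsilon^2y$ for the $k$ largest eigenvalues of $W/\lambda$, and $\log(1+y)\le y$ for the others.

For (b), we have $\sum_i\tau_i=\sum_j\mu_j/(\mu_j+\lambda)\le k+w\epsilon^2/\lambda$. Now keep only the terms with $\tau_i>w_i\epsilon^2/\lambda$. Deleting the other terms from $W$ can only increase the remaining scores. The first bound, applied to this subfamily, gives the second. ∎

**Lemma A.2.** *If each of $m$ samples is at distance at least $\delta'>\epsilon$ from the span of the others, then $m\le k/(1-\epsilon/\delta')$.*

*Proof.* Let $\psi_1,\dots,\psi_m$ be the dual basis in their span, so that $\|\psi_i\|\le1/\delta'$. Write $\phi_j=a_j+r_j$, with $a_j$ in the approximating subspace and $\|r_j\|\le\epsilon$. Then
$$I_m=(\psi_i^\top a_j)_{ij}+(\psi_i^\top r_j)_{ij}.$$
The first matrix has rank at most $k$, so the second has at least $m-k$ singular values of at least $1$. Its nuclear norm is at most
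$$\Big(\sum_i\|\psi_i\|^2\Big)^{1/2}\Big(\sum_j\|r_j\|^2\Big)^{1/2}\le m\epsilon/\delta'.$$
Hence $m-k\le m\epsilon/\delta'$. ∎
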